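# A Sharp Threshold for Finding Local Nash Equilibria in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that converge only to local Nash equilibria of nonconvex-nonconcave zero-sum games come with guarantees near an equilibrium. It has been open what can be guaranteed from a distant start. We determine the oracle complexity of this problem. Suppose a game in $d$ variables has an equilibrium within distance $R$ of the start, at which both players' curvatures are at least $\mu$. Let $M$ be the semiconcavity constant of the smallest curvature; any bound on the fourth derivative of the objective is admissible. If $MR^2<3\mu$, we find the equilibrium in $\tilde O(d^2)$ queries, however many other critical points lie nearby. If $MR^2>3\mu$, then $(MR^2/3\mu)^{d/2+o(d)}$ queries are sufficient and, for every randomized algorithm of any order, necessary. We also give a correction of gradient descent-ascent under which each such equilibrium attracts the whole open ball of radius $\sqrt{3\mu/M}$. No dynamics can guarantee a larger radius. Cubic games have $M=0$, so we obtain convergence from every initialization, together with an exact semidefinite description of the equilibrium. For these same games, detecting a critical point or a local minimax point is NP-hard.

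## 1 Introduction

We study two-player zero-sum games

$$
\text{Player 1: }\min_{x\in\mathbb R^n} f(x,y),\qquad \text{Player 2: }\max_{y\in\mathbb R^m} f(x,y), \tag{Game 1}
$$

where $f$ is smooth but need not be convex in $x$ or concave in $y$. The goal is a strict local Nash equilibrium.

Gradient descent-ascent (GDA) can be attracted to critical points that are not equilibria. Adolphs et al. (2019), Mazumdar et al. (2025) and Gupta et al. (2024) remove this defect with second-order information, and the last of these papers adds local convergence rates. In the nonconvex-nonconcave setting, these results describe the behavior near critical points. Gupta et al. close by asking for algorithms that reach a local Nash equilibrium from an arbitrary initialization whenever one exists.

We determine the cost of doing so. It is governed by the dimensionless number

$$
\Theta=\frac{MR^2}{\mu}.
$$

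Here $R$ bounds the distance to an equilibrium, $\mu$ bounds the players' curvatures there from below, and $M$ is a one-sided fourth-order constant of the game. The query bounds depend only logarithmically on the size of the Hessian, and they require no bound on third derivatives. Our contributions are as follows.

1. We add the gradient of a curvature penalty to GDA. Every equilibrium then attracts all initializations with $\Theta<3$, and the constant $3$ is optimal (Theorem 1).
2. We give a deterministic algorithm that uses $\tilde O(d^2)$ queries whenever $\Theta<3$ (Theorem 2).
3. For $\Theta>3$, we prove upper and lower bounds with the same exponential rate, $(\Theta/3)^{d/2+o(d)}$ (Theorems 3 and 4).
4. For cubic games, we obtain global convergence and an exact semidefinite formulation (Theorem 5). The usual relaxations of strict local Nash equilibrium are NP-hard on this class (Theorem 6).

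## 2 Related Work

**Convergence to local equilibria.** The three methods cited above are designed and analyzed through the local stability of their fixed points. Curvature exploitation (Adolphs et al., 2019) steps along an extreme eigenvector of a player's Hessian. Our correction follows the gradient of the extreme eigenvalue. Global convergence is known for other solution concepts, including first-order equilibria on boxes (Daskalakis et al., 2023) and, through restarts, local minimax points (Hu and Simchi-Levi, 2026). The convergence radius of Newton's method is classical (Rheinboldt, 1978). Larger radii are possible if one can solve higher-order Taylor models exactly (Traub and Woźniakowski, 1980), but already solving a quadratic model of the gradient is NP-hard.

**Hardness.** Constrained first-order equilibria are PPAD-hard and require exponentially many queries (Daskalakis et al., 2021; Bernasconi et al., 2026a), and PPAD-hardness holds even for quadratic objectives (Bernasconi et al., 2026b). Existence of strict local Nash equilibria is NP-hard in general; see Cai et al. (2024). These results do not locate the boundary between easy and hard instances. Our lower bound hides a well in a random location, in the tradition of Nemirovski and Yudin (1983). The new part is a geometry that matches the upper bound in the base of the exponential.

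**Hidden convexity.** The closest earlier result is due to Ahmadi and Zhang (2022), who find local minima of cubic polynomials by semidefinite programming. They use the fact that the region where a cubic is convex is a spectrahedron. Zhang (2022) builds a third-order Newton method on this result. Dvijotham et al. (2015) solve power flow equations on convex domains of monotonicity. Theorem 5 carries these ideas to games, while Theorems 1–4 concern general smooth objectives. We also use the switching idea of Polyak (1967) and the ellipsoid method for variational inequalities (Lüthi, 1985; Anagnostides et al., 2025). The latter works assume monotonicity or the Minty condition, and both can fail in our setting.

## 3 Preliminaries

Write $z=(x,y)\in\mathbb R^d$ with $d=n+m$ and $n,m\ge1$. Norms are Euclidean, $B(z,r)$ is a closed ball, and $t_-=\max\{-t,0\}$.

### 3.1 Game-theoretic Concepts

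For $f\in C^3$, set

$$
\omega=\begin{bmatrix}\nabla_x f\\-\nabla_y f\end{bmatrix},\qquad J=\nabla\omega,\qquad S=\frac{J+J^\top}{2}=\begin{bmatrix}\nabla^2_{xx}f&0\\0&-\nabla^2_{yy}f\end{bmatrix}.
$$

A point is a *local Nash equilibrium* if each player's strategy is locally optimal against the other's. It is *strict* if both local optima are strict.

**Definition 1 (Margin).** The margin at $z$ is $\lambda(z)=\lambda_{\min}(S(z))$. For $\mu>0$, a point $z^*$ is a *$\mu$-equilibrium* if $\omega(z^*)=0$ and $\lambda(z^*)\ge\mu$.

Critical points of positive margin are the differential Nash equilibria of Ratliff et al. (2016), and they are strict local Nash equilibria. Every local Nash equilibrium has $\omega=0$ and $\lambda\ge0$.

Let $\Gamma(z)$ be the convex hull of the vectors $\nabla_z(u^\top S(z)u)$, where $u$ ranges over unit eigenvectors of $S(z)$ for $\lambda(z)$ and is held fixed in the differentiation. If $u$ is supported on one player's coordinates, this vector equals $\pm\nabla^3f(z)[u,u,\cdot]$. It is therefore a limit of difference quotients of Hessian-vector products.

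### 3.2 The Search Problem

**Definition 2 (Nash search).** We are given $z_0,R,\mu,L,\varepsilon$. We are promised that $B(z_0,R)$ contains a $\mu$-equilibrium and that $\|J\|\le L$ on $B(z_0,3R)$. A *solution* is a point $z$ with

$$
\|\omega(z)\|\le\varepsilon,\qquad \lambda(z)\ge\mu/2 .
$$

For small $\varepsilon$, solutions are close to true equilibria. Suppose $\lambda\ge\mu/4$ on $B(z,4\varepsilon/\mu)$. Then $\langle\omega(z'),z'-z\rangle\ge0$ on the boundary of this ball, so Brouwer's theorem gives a zero of $\omega$ in it.

In our upper bounds, a query at $z$ returns $\omega(z)$, $\lambda(z)$ and one $g\in\Gamma(z)$, and arithmetic is exact. In our lower bound, a query returns $f(z)$ and all derivatives of $f$ at $z$.

### 3.3 Motivation: Nearby Critical Points

The game $f=\frac\mu2(x^2-y^2)+Cx^3$ has a $\mu$-equilibrium at the origin and a second critical point at distance $\mu/(3C)$. For any dynamics that rests at all critical points, the guaranteed radius of attraction therefore shrinks to zero as $C$ grows.

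Spurious attractors can also be numerous. The game

$$
f=y(x^2-1)-\tfrac12y^2+\tfrac1{10}x
$$

has two stable points of GDA, near $(\pm1,0)$. Only the one near $(-1,0)$ is Nash. A sum of $k$ independent copies has $2^k$ stable points, of which exactly one is Nash. The results below apply to both examples from every initialization.

## 4 Method and Main Results

We make one structural assumption. Proofs omitted from this section and the next are in Appendix A.

**Assumption 1.** We have $f\in C^3$, and $\lambda(z)-\frac M2\|z\|^2$ is concave on $\mathbb R^d$ for a known $M\ge0$.

The assumption holds whenever $f\in C^4$ and $\nabla^4f$ has operator norm at most $M$. Indeed, $\lambda$ is a minimum of functions $\pm\nabla^2f(z)[u,u]$, each of which has Hessian at most $MI$. This sufficient condition is unaffected by adding a cubic polynomial to $f$.

All of our upper bounds come from two inequalities.

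**Lemma 1.** *Let Assumption 1 hold and let $z^*$ be a $\mu$-equilibrium. For any $z$, put $w=z^*-z$ and $s=\|w\|^2$. Then, for every $g\in\Gamma(z)$,*

$$
\langle g,w\rangle\ \ge\ \mu-\lambda(z)-\frac{Ms}{2}, \tag{1}
$$

$$
-\langle\omega(z),w\rangle\ \ge\ s\left(\frac{\lambda(z)+\mu}{2}-\frac{Ms}{12}\right). \tag{2}
$$

*Proof.* If a differentiable function touches a concave function from above, its gradient at the contact point is a supergradient of the concave function. The function $u^\top S(\cdot)u$ touches $\lambda$ from above at $z$. Subtracting $\frac M2\|\cdot\|^2$ from both gives

$$
\lambda(z+v)\le\lambda(z)+\langle g,v\rangle+\tfrac M2\|v\|^2\qquad\text{for all }v. \tag{3}
$$

This inequality is preserved under convex combinations of $g$. Taking $v=w$ proves (1).

Assumption 1 also gives $\lambda(z+tw)\ge(1-t)\lambda(z)+t\mu-\frac M2t(1-t)s$ for $t\in[0,1]$. Since

$$
\langle\omega(z^*)-\omega(z),w\rangle=\int_0^1w^\top S(z+tw)\,w\,dt\ \ge\ s\int_0^1\lambda(z+tw)\,dt,
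$$

inequality (2) follows. ∎

Suppose $Ms<3\mu$. If $\lambda(z)\le-\mu/2$, then (1) shows that $g$ points toward $z^*$. If $\lambda(z)\ge-\mu/2$, then (2) shows that $-\omega$ does. This is the origin of the constant $3$.

### 4.1 Continuous-Time Dynamics

For $M>0$, the two directions can be combined without knowing $\mu$:

$$
\dot z\in-\omega(z)+\frac3M\,\lambda(z)_-\,\Gamma(z). \tag{4}
$$

Where $\lambda$ is differentiable, this is GDA combined with gradient descent on the penalty $\frac3{2M}\lambda_-^2$. The right side is upper semicontinuous with nonempty compact convex values. Hence absolutely continuous solutions exist, and bounded solutions extend to all times (Aubin and Cellina, 1984).

**Theorem 1 (Optimal radius of attraction).** *Let Assumption 1 hold with $M>0$. Let $z^*$ be any $\mu$-equilibrium, and put $r_*=\sqrt{3\mu/M}$. Every solution of (4) with $\|z(0)-z^*\|<r_*$ converges to $z^*$. The squared distance $s(t)=\|z(t)-z^*\|^2$ is nonincreasing and satisfies*

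$$
\frac{s(t)}{r_*^2-s(t)}\le e^{-\mu t}\,\frac{s(0)}{r_*^2-s(0)} .
$$

*No dynamics can guarantee attraction from a larger radius, even for games with $\|\nabla^4f\|\le M$.*

*Proof.* Put $\theta=3\lambda_-/M$. Adding (2) to $\theta$ times (1) gives, for almost every $t$,

$$
-\frac{\dot s}{2}\ \ge\ \Big(\mu-\frac{Ms}3\Big)\Big(\frac s2+\theta\Big)+\Big(\lambda+\frac{Ms}6\Big)\Big(\frac s2-\theta\Big).
$$

If $\lambda\ge0$, then $\theta=0$ and the last product is nonnegative. If $\lambda<0$, the last product equals $\frac3M(\lambda+Ms/6)^2$. Thus $\dot s\le-\mu s(1-s/r_*^2)$ whenever $s<r_*^2$, and integration gives the bound.

For optimality, take $f=\frac M{24}(x^2-r_*^2)^2-\frac\mu2y^2$. Both points $(\pm r_*,0)$ are $\mu$-equilibria. The origin is at distance $r_*$ from each, and its trajectory cannot converge to both. ∎

**Remark 1 (Shared constraints).** Let $\mathcal G$ be closed and convex. Suppose $z^*\in\mathcal G$ satisfies $\lambda(z^*)\ge\mu$ and $\langle\omega(z^*),z-z^*\rangle\ge0$ for all $z\in\mathcal G$. Then Lemma 1 holds for $z\in\mathcal G$ with the same proof. Subtracting an outward normal of $\mathcal G$ from $\dot z$ can only decrease $\dot s$. The bound of Theorem 1 therefore also holds along the projected dynamics.

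### 4.2 A Polynomial Algorithm below the Threshold

A direct discretization of (4) needs small steps when the derivatives of $f$ are large. Cutting planes avoid this cost. However, their query points can be at distance $2R$ from $z^*$, where neither direction need point toward $z^*$. We resolve this by treating $\|z^*\|^2$ as one additional unknown.

Consider a ball of radius $r$, translated so that its center is the origin. We search for $p^*=(z^*,\|z^*\|^2)$ in the convex body

$$
\mathcal K=\{(z,\tau):\|z\|^2\le\tau\le r^2\}\subset\mathbb R^{d+1}.
$$

For a point $\bar p=(\bar z,\bar\tau)$, define the affine function

$$
s(z,\tau)=\tau-2\langle\bar z,z\rangle+\|\bar z\|^2 .
$$

Then $s(p^*)=\|z^*-\bar z\|^2$, so inequality (1) at $\bar z$ is linear in $p^*$. The next lemma linearizes (2). Its proof gives an explicit formula for $U$.

**Lemma 2.** *Let $\bar p\in\mathcal K$ and $\sigma^2=s(\bar p)$. There is an affine function $U$ with $U\ge s^2$ on $\mathcal K$ and $U(\bar p)\le4r^2\sigma^2-3\sigma^4$.*

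> **Algorithm 1 (Lifted cutting planes).**
>
> **Input:** a center (taken as the origin) and $r,M,\mu,\varepsilon$ with $Mr^2<3\mu$.
>
> **Initialize:** $\mu_0=Mr^2/3$, $\ \eta=\mu-\mu_0$, and $\math E=\{(z,\tau):\|z\|^2/r^2+(\tau/r^2-\frac12)^2\le\frac94\}$.
>
> **Repeat**, with $\bar p=(\bar z,\bar\tau)$ the center of $E$:
>
> 1. If $\bar\tau>r^2$, set $h=r^2-\tau$. Otherwise, if $\bar\tau<\|\bar z\|^2$, set $h=s$. In either case go to step 4.
> 2. Query $\bar z$, obtaining $\omega,\lambda,g$. If $\|\omega\|\le\varepsilon$ and $\lambda\ge\mu-\eta/2$, **return** $\bar z$.
> 3. With $\sigma^2=s(\bar p)$, set
> $$
> h=\begin{cases}\langle g,z-\bar z\rangle+\frac M2(s-\sigma^2),&\text{if }\lambda\le\mu_0-\frac M2\sigma^2,\\[4pt] -\langle\omega,z-\bar z\rangle-\big(\mu_0-\frac M4\sigma^2\big)s+\frac M{12}U,&\text{otherwise.}\end{cases}
> $$
> 4. If $h$ is constant, report failure. Otherwise replace $E$ by the smallest ellipsoid containing $E\cap\{h\ge h(\bar p)\}$.

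**Theorem 2 (Below the threshold).** *Let Assumption 1 hold. Suppose $B(z_0,r)$ contains a $\mu$-equilibrium $z^*$, that $\eta=\mu-Mr^2/3>0$, and that $\|J\|\le L$ on $B(z_0,2r)$. Then Algorithm 1, centered at $z_0$, returns a solution $\bar z$ with $\|\bar z-z^*\|\le2\varepsilon/\eta$ within*

$$
O\!\left(d^2\log\Big(2+\frac L\eta+\frac{Lr}{\varepsilon}\Big)\right)
$$

*iterations. Each iteration uses at most one query and $O(d^2)$ further operations. The conclusion remains true if $g$ is computed with error at most $\eta/(4r)$.*

By the last statement, gradients and Hessians suffice, provided the finite-difference step used for $g$ is small enough.

### 4.3 Global Search above the Threshold

When $\Theta\ge3$, we run Algorithm 1 from random centers.

**Theorem 3 (Global upper bound).** *Let Assumption 1 hold and let $\Theta=MR^2/\mu\ge3$. A randomized algorithm solves Nash search with probability one, using*

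$$
O\!\left(d^4\Big(\frac\Theta3\Big)^{d/2}\log\Big(2+\frac{dL}{\mu}+\frac{LR}{\varepsilon}\Big)\right)
$$

*queries in expectation.*

The base of this exponential cannot be improved.

**Theorem 4 (Matching lower bound).** *Fix $\Theta>3$ and $1<\kappa<\Theta/3$, and put $M=\mu=1$, $R=\sqrt\Theta$ and $z_0=0$. There are constants $L,\varepsilon>0$, independent of $d$, with the following property for all $d\ge3$.*

*Suppose a randomized algorithm solves Nash search with probability at least $1/2$ on every $C^\infty$ game with $n=d-1$ and $m=1$ that satisfies Assumption 1 and the promise. Then its worst-case number of queries is at least*

$$
\kappa^{(d-2)/2}-1 .
$$

*This holds even if the algorithm may query anywhere in $\mathbb R^d$ and receives all derivatives of $f$.*

Other values of $M$ and $\mu$ reduce to this normalization by rescaling $z$ and $f$. Thus, apart from logarithmic dependence on conditioning and accuracy, the query complexity of Nash search is

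$$
\max\{1,\Theta/3\}^{d/2}\,e^{o(d)} .
$$

The hard games confine the minimizing player's low-cost strategies to a ball with one conical protrusion. The equilibrium lies at its tip. The segments from the tip that are tangent to the ball have length just above $\sqrt{3\mu/M}$, and Lemma 1 is nearly tight along them. Queries whose direction misses the protrusion reveal nothing else about it.

## 5 Polynomial Games

### 5.1 Cubic Games

If $f$ has degree at most three, Assumption 1 holds with $M=0$. Theorem 2 then applies to every radius, at a cost logarithmic in the radius. The dynamics also take a parameter-free form:

$$
\dot z\in\begin{cases}\Gamma(z),&\lambda(z)<0,\\ \operatorname{conv}\big(\Gamma(z)\cup\{-\omega(z)\}\big),&\lambda(z)=0,\\ \{-\omega(z)\},&\lambda(z)>0.\end{cases} \tag{5}
$$

For a vector $z$ and a symmetric matrix $Z$, define a polynomial in $v\in\mathbb R^d$ by

$$
Q_{z,Z}(v)=\langle\omega(v),v-z\rangle-\tfrac12\big\langle S(v),\ vv^\top-vz^\top-zv^\top+Z\big\rangle .
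$$

**Theorem 5.** *Let $f$ be a polynomial of degree at most three.*

1. *There is at most one strict local Nash equilibrium, and it has positive margin.*
2. *If it exists, every solution of (5), from every initialization, converges to it.*
3. *A point $z$ is a strict local Nash equilibrium if and only if, for some $Z$,*
$$
S(z)\succ0,\qquad Z\succeq zz^\top,\qquad Q_{z,Z}(v)\ge0\ \text{ for all }v. \tag{6}
$$
*These are three linear matrix inequalities in $(z,Z)$, each of size at most $d+1$.*

### 5.2 Other Solution Concepts and Higher Degree

Weakening the solution concept destroys this tractability, as does raising the degree. We call a critical point a *strict local minimax point* if it satisfies the sufficient conditions of Jin et al. (2020):

$$
\nabla^2_{yy}f\prec0,\qquad \nabla^2_{xx}f-\nabla^2_{xy}f\,(\nabla^2_{yy}f)^{-1}\,\nabla^2_{yx}f\succ0 .
$$

**Theorem 6.** *For cubic games with rational coefficients, deciding existence is NP-hard for each of the following:*

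- *a critical point;*
- *a linearly stable point of $\dot z=-\omega(z)$;*
- *a strict local minimax point;*
- *a local Nash equilibrium that need not be strict.*

*For quartic games, deciding existence of a strict local Nash equilibrium is NP-hard.*

The statements about critical points and quartics have known counterparts in minimization (Ahmadi and Zhang, 2022). We include them because one reduction proves all five statements.

## 6 Conclusion and Future Work

Finding a local Nash equilibrium takes polynomially many queries when $MR^2<3\mu$, and $(MR^2/3\mu)^{d/2+o(d)}$ queries when $MR^2>3\mu$. The same constant gives the largest radius of attraction that any dynamics can guarantee.

Two questions remain. (i) Theorem 4 concerns the class defined by Assumption 1. For the smaller class $\|\nabla^4f\|\le M$, our upper bounds apply and the radius in Theorem 1 is optimal, but we have not determined the exact threshold for search. (ii) Outside the balls of Theorem 1, the flow (4) can have non-Nash attractors, whereas Algorithm 1 checks the margin of every point it returns. We do not know whether one autonomous flow can have both the optimal radius and no stable non-Nash rest points.

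## Appendix A. Proofs

### A.1 Proof of Lemma 2

Put $\rho=\|\bar z\|$, so that $\sigma^2+\rho^2\le r^2$.

**Case $3\sigma^2\ge\rho^2$.** Define

$$
U=(r^2+2\rho^2)s-2r^2\langle\bar z,z-\bar z\rangle+\rho^2(r^2-\rho^2).
$$

Consider a point $(z,\|z\|^2)$ with $\|z\|\le r$, and put $w=z-\bar z$. By Cauchy–Schwarz,

$$
(s-\rho^2)^2=\langle z,w-\bar z\rangle^2\le r^2\|w-\bar z\|^2,
$$

which rearranges to $s^2\le U$. These points have convex hull $\mathcal K$, and $s^2-U$ is convex. Hence $s^2\le U$ on $\mathcal K$. Finally,

$$
4r^2\sigma^2-3\sigma^4-U(\bar p)=(3\sigma^2-\rho^2)(r^2-\sigma^2-\rho^2)\ge0 .
$$

**Case $3\sigma^2<\rho^2$.** Put $A=r+\rho$ and $B=\sigma^2/A$. Then $B\le\min\{\rho,r-\rho\}$. Define $\alpha,\beta,\gamma$ by the polynomial identity

$$
\xi^4-(\xi+A)(\xi-B)^2(\xi-A+2B)=\alpha\xi^2+\beta\xi+\gamma .
$$

There is no cubic term because the four roots sum to zero. Set

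$$
\xi=\langle\bar z,z-\bar z\rangle/\rho,\qquad U=\alpha s+\beta\xi+\gamma .
$$

On $\mathcal K$ we have $\xi^2\le s\le r^2-\rho^2-2\rho\xi$. So $(\xi,s)$ lies in the convex hull of the arc $\{(\xi,\xi^2):-A\le\xi\le r-\rho\}$. On this arc the product in the identity is nonpositive, since $r-\rho\le A-2B$. Thus $s^2\le U$ on the arc, and by convexity on $\mathcal K$.

The mean-zero distribution on $\{-A,B\}$ has variance $AB=\sigma^2$, and the product vanishes on its support. Taking expectations in the identity gives

$$
U(\bar p)=\alpha\sigma^2+\gamma=\mathbb E\xi^4=\sigma^2\big((A+B)^2-3\sigma^2\big).
$$

Since $A+B\le2r$, the claim follows. ∎

### A.2 Proof of Theorem 2

Take $z_0=0$.

**Preliminary bounds.** We have $\eta\le\mu\le L$ and $Mr^2\le3L$. At any query point, $\|\omega\|\le2rL$. Applying (3) with a vector $v$ of length $r$ opposite to the exact $g$ gives

$$
r\|g\|\le2L+\tfrac12Mr^2\le3.5L .
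$$

Put

$$
\Delta=\min\Big\{\frac\varepsilon L,\frac{\eta r}{10L}\Big\},\qquad \delta=\frac{\eta\Delta^2}{20Lr^2}\le\frac{\eta}{20L}\le\frac1{20}.
$$

If a query satisfies $\|\bar z-z^*\|\le\Delta$, then $\|\omega(\bar z)\|\le\varepsilon$. By (1), it also satisfies $\lambda(\bar z)\ge\mu-5L\Delta/r\ge\mu-\eta/2$, so the algorithm returns. Hence every query that reaches step 3 has $s(p^*)>\Delta^2$.

**The cuts retain a copy of $\mathcal K$.** Let $\mathcal K_\delta=(1-\delta)p^*+\delta\mathcal K\subset\mathcal K$. We show that every cut has $h>h(\bar p)$ on $\mathcal K_\delta$. In particular, $h$ is not constant.

In step 1 this holds because $h\ge0$ on $\mathcal K$ and $h(\bar p)<0$.

In the first case of step 3, $h(\bar p)=0$. For exact $g$, inequality (1) gives

$$
h(p^*)\ge\mu-\lambda-\tfrac M2\sigma^2\ge\eta .
$$

The permitted error in $g$ changes $h$ by at most $\eta/2$ on $\mathcal K$. Thus $h(p^*)\ge\eta/2$, and $h\ge-7L-1.5L-\eta/2\ge-9L$ on $\mathcal K$. On $\mathcal K_\delta$ we obtain

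$$
h\ge(1-\delta)\eta/2-9L\delta\ge0.475\eta-0.45\eta>0 .
$$

In the second case, Lemma 2 gives

$$
h(\bar p)\le-\Big(\mu_0-\frac{M\sigma^2}4\Big)\sigma^2+\frac M{12}(4r^2\sigma^2-3\sigma^4)=0 .
$$

Inequality (2), together with $\lambda>\mu_0-M\sigma^2/2$ and $U\ge s^2$, gives

$$
h(p^*)\ge\eta\,s(p^*)/2\ge\eta\Delta^2/2 .
$$

On $\mathcal K$ we have $0\le s\le4r^2$ and $U\ge0$, so $h\ge-4Lr^2-4\mu_0r^2\ge-8Lr^2$. On $\mathcal K_\delta$ we obtain $h\ge(0.475-0.4)\eta\Delta^2>0$.

**Counting iterations.** In the coordinates $(z/r,\tau/r^2)$, the initial ellipsoid is a ball of radius $3/2$, and $\mathcal K$ contains a ball of radius $1/2$. A central cut in dimension $d+1$ multiplies the ellipsoid's volume by at most $e^{-1/(2d+4)}$ (Grötschel et al., 1988). Every ellipsoid contains $\mathcal K_\delta$, so the number of cuts is at most

$$
2(d+1)(d+2)\log(3/\delta).
$$

**Accuracy.** At the returned point, apply (2) with $s\le4r^2$ and $\lambda\ge\mu-\eta/2$. This gives $\varepsilon\|w\|\ge\frac34\eta\|w\|^2$, and hence $\|w\|\le2\varepsilon/\eta$. ∎

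### A.3 Proof of Theorem 3

For $k\ge2$ and $0<\theta\le\pi/2$, let $c_k(\theta)$ be the probability that a uniform unit vector in $\mathbb R^k$ makes angle at most $\theta$ with a fixed direction. Then

$$
\frac{\sin^{k-1}\theta}{\pi k}\le c_k(\theta)=\frac{\int_0^\theta\sin^{k-2}t\,dt}{\int_0^\pi\sin^{k-2}t\,dt}\le\frac12\sin^{k-1}\theta . \tag{7}
$$

For the lower bound, insert a factor $\cos t$ in the numerator. For the upper bound, substitute $\sin t=\sin\theta\sin t'$ and use $dt\le\sin\theta\,dt'$.

Take $z_0=0$, and put

$$
r^2=\Big(1-\frac1d\Big)\frac{3\mu}M,\qquad r'=\Big(1-\frac1d\Big)r .
$$

Choose a center with uniform direction and with norm uniform among the multiples of $r/d$ in $[0,R]$. Run Algorithm 1 from this center with radius $r$, stopping at the iteration bound from Section A.2. Here $\eta=\mu/d$, and the doubled ball lies in $B(0,3R)$. Repeat independently until a point is returned.

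Every returned point is a solution. A run succeeds whenever its center is within $r$ of the promised equilibrium $z^*$.

If $\|z^*\|\le r$, the center $0$ works. Otherwise, consider points of norm $\sqrt{\|z^*\|^2-r'^2}$ whose angle with $z^*$ is at most $\arcsin(r'/\|z^*\|)$. By the law of cosines, they are within $r'$ of $z^*$. Rounding their norm down to the grid moves them by at most $r/d$. In both cases, (7) shows that a run succeeds with probability at least

$$
\frac{(r'/R)^{d-1}}{\pi d\,(1+dR/r)}=\Omega\big(d^{-2}(3/\Theta)^{d/2}\big).
$$

Multiplying the expected number of runs by the cost of one run proves the theorem. ∎

### A.4 Proof of Theorem 4

All constants in this proof depend only on $\Theta$ and $\kappa$. Choose $r$ with $\sqrt3<r<R/\sqrt\kappa$. Define acute angles $\theta<\theta'$ and a length $a$ by

$$
\sin\theta=r/R,\qquad \sin\theta'=\kappa^{-1/2},\qquad a=\sqrt{R^2-r^2}=R\cos\theta .
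$$

For $x\in\mathbb R^n$ and a unit vector $v\in\mathbb R^n$, put

$$
\Lambda(x)=1+\tfrac12(\|x\|^2-R^2),\qquad C_0=B(0,a),\qquad C_v=\operatorname{conv}(C_0\cup\{Rv\}),
$$

$$
H_v=\{x\ne0:\angle(x,v)\le\theta'\}.
$$

We construct smooth functions $p_v$ with $\nabla^2p_v\succeq\Lambda I$ and $\nabla p_v(Rv)=0$. Outside $H_v$, they will all agree with one radial function $p_0$.

**Step 1: a well.** The function $\psi(t)=1-rt+t^2/2$ decreases on $[0,r]$. Since $r^2>3$,

$$
\psi(r)<0,\qquad \int_0^r\psi(t)\,dt=r-\frac{r^3}3<0 .
$$

We can therefore choose a smooth function $b$ on $[0,\infty)$ and a constant $\gamma>0$ such that:

- $b$ is constant near $0$ and vanishes on a neighborhood of $[r,\infty)$;
- $b\ge\psi+\gamma$ on $[0,r]$;
- $\int_0^rb=0$.

To do so, first meet the first two conditions with a function close enough to $\psi$ in $L^1[0,r]$ to have negative integral. Then add a nonnegative bump.

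Let $P''=b$, with $P'(0)=0$ and $P(r)=0$. Then $W_v(x)=P(\|x-Rv\|)$ is smooth and supported in the interior of $B(Rv,r)$. Its least Hessian eigenvalue is $\beta(\|x-Rv\|)$, where

$$
\beta(t)=\min\{P''(t),P'(t)/t\},\qquad \beta(0)=b(0).
$$

The function $\beta$ is bounded, uniformly continuous, and zero for $t\ge r$. Since $\psi$ decreases, $\beta\ge\psi+\gamma$ on $[0,r]$.

We claim that

$$
\beta(\|x-Rv\|)\ge\Lambda(x)+\gamma\qquad\text{for }x\in C_v . \tag{8}
$$

Write $w=x-Rv$. For $x\in C_0$,

$$
2\langle w,Rv\rangle\le-r^2-\|w\|^2\le-2r\|w\| .
$$

The inequality $\langle w,Rv\rangle\le-r\|w\|$ defines a convex cone, so it holds throughout $C_v$. Consequently,

$$
\Lambda(x)=1+\langle w,Rv\rangle+\tfrac12\|w\|^2\le\psi(\|w\|),
$$

which proves (8) when $\|w\|\le r$.

If $\|w\|>r$, the cone inequality shows that $Rv+rw/\|w\|\in C_0$. The point $x$ lies between this point and another point of $C_0$, so $x\in C_0$. Hence $\Lambda(x)\le\psi(r)\le-\gamma$, and (8) follows again.

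By uniform continuity, we can fix $\delta\in(0,1)$, independent of $n$, such that:

- $\nabla^2W_v(x)\succeq\Lambda(x)I$ whenever $\operatorname{dist}(x,C_v)\le3\delta$;
- $\Lambda<0$ on $B(0,a+3\delta)$;
- $2\delta<a\sin(\theta'-\theta)$.

**Step 2: a convex wall.** Let $j$ stand for $0$ or $v$. Let $D_j$ be the convolution of $\operatorname{dist}(\cdot,C_j)^2$ with a fixed smooth radial probability density supported in $B(0,\delta)$. Then $D_j$ is smooth, $0\preceq\nabla^2D_j\preceq2I$, and

$$
\max\{\operatorname{dist}(x,C_j)-\delta,0\}^2\le D_j(x)\le(\operatorname{dist}(x,C_j)+\delta)^2 .
$$

Put $E_j(x)=D_j(x)+\delta^2\|x\|^2/R^2$. Choose a smooth, convex, nondecreasing function $\varphi$ that vanishes on $(-\infty,3\delta^2]$ and has $\varphi'(t)=t$ for $t\ge4\delta^2$. For a constant $K>0$, define

$$
p_v=W_v+K\varphi(E_v),\qquad p_0=K\varphi(E_0).
$$

The Hessian of $K\varphi(E_j)$ is at least $k_j(x)I$, where

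$$
k_j(x)=2K\delta^2\varphi'(E_j(x))/R^2\ge0 .
$$

If $\operatorname{dist}(x,C_j)\ge3\delta$, then $E_j(x)\ge\delta^2(4+\|x\|^2/R^2)$. We can thus choose $K$, independent of $n$, so that

$$
k_j(x)\ge\Lambda(x)+1+\sup|\beta|\qquad\text{whenever }\operatorname{dist}(x,C_j)\ge3\delta . \tag{9}
$$

Together with the choice of $\delta$, this gives $\nabla^2p_v\succeq\Lambda I$ everywhere. Moreover, $E_v(Rv)\le2\delta^2$, so the wall vanishes near $Rv$ and $\nabla p_v(Rv)=0$.

**Step 3: the direction $v$ is hidden.** Suppose $\|x\|>a$ and $\angle(x,v)\ge\theta$. Then $C_v$ lies in the half-space $\{x':\langle x',x/\|x\|\rangle\le a\}$. Hence

$$
\operatorname{dist}(x,C_v)=\|x\|-a=\operatorname{dist}(x,C_0).
$$

The two distance functions can therefore differ only on $\{\|x\|\ge a,\ \angle(x,v)\le\theta\}$. The $2\delta$-neighborhood of this set lies in $H_v$, and so does $B(Rv,r)$. It follows that $p_v=p_0$ on a neighborhood of every $x\notin H_v$.

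**Step 4: the games.** For $y\in\mathbb R$ and $j\in\{0,v\}$, set

$$
f_j(x,y)=p_j(x)-\tfrac12\Lambda(x)y^2+\tfrac1{24}y^4 .
$$

The two blocks of $S$ for $f_v$ are $\nabla^2p_v-\frac12y^2I$ and $\Lambda(x)-\frac12y^2$. Since $\nabla^2p_v\succeq\Lambda I$, the margin is exactly

$$
\lambda(x,y)=\Lambda(x)-\tfrac12y^2 .
$$

Thus $\lambda-\frac12\|z\|^2$ is a constant minus $y^2$, and Assumption 1 holds with $M=1$. The point $(Rv,0)$ is a $1$-equilibrium.

On $B(0,3R)$, the quantities $E_v$, $\|\nabla E_v\|$, $\|\nabla^2E_v\|$ and $\|\nabla^2W_v\|$ are bounded independently of $n$ and $v$. So is $\|J\|$, which defines $L$.

Suppose now that $x\notin H_v$ and $\lambda(x,y)\ge0$. Then $\Lambda(x)\ge y^2/2\ge0$, so $\|x\|>a+3\delta$. Since $D_0$ is convex and radial, $\langle\nabla D_0(x),x\rangle\ge0$. By Step 3 and (9),

$$
\langle\nabla_xf_v(x,y),x\rangle\ge\big(k_0(x)-\tfrac12y^2\big)\|x\|^2\ge\|x\|^2 .
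$$

Hence $\|\omega(x,y)\|>a$. With $\varepsilon=a$, every solution for $f_v$ therefore has $x\in H_v$.

**Step 5: counting queries.** Consider an algorithm making at most $T$ queries. Fix its random seed and run it on $f_0$, cutting it off after $T$ queries. This determines at most $T+1$ points, including any output, independently of $v$.

If none of their $x$-components lies in $H_v$, then by Step 3 the run on $f_v$ is identical, and by Step 4 it fails. For uniform $v$, inequality (7) bounds the probability of success by

$$
\frac{T+1}2\sin^{n-1}\theta'=\frac{T+1}2\,\kappa^{-(d-2)/2}.
$$

Averaging over the seed preserves this bound. Success probability at least $1/2$ on every $f_v$ therefore requires $T+1\ge\kappa^{(d-2)/2}$. ∎

### A.5 Proof of Theorem 5

**(1)** Suppose a cubic $p$ has a local minimum at $x^*$ and $\nabla^2p(x^*)u=0$ for some $u\ne0$. Then $p(x^*+tu)-p(x^*)$ is a multiple of $t^3$. It must vanish identically, so the minimum is not strict. Applying this to both players shows that a strict equilibrium has positive margin. Two distinct equilibria of positive margin would contradict (2) with $M=0$.

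**(2)** Let $\mu$ be the margin of the equilibrium. With $M=0$, Lemma 1 gives $\langle g,w\rangle\ge\mu$ when $\lambda\le0$, and $-\langle\omega,w\rangle\ge\mu s/2$ when $\lambda\ge0$. Every solution of (5) therefore satisfies $\dot s\le-\mu\min\{2,s\}$ almost everywhere. Solutions exist for the same reason as for (4).

**(3)** Since $S$ is affine,

$$
\langle\omega(v)-\omega(z),v-z\rangle=\tfrac12(v-z)^\top\big(S(v)+S(z)\big)(v-z).
$$

Writing $Y=Z-zz^\top$, we obtain

$$
Q_{z,Z}(v)=\langle\omega(z),v-z\rangle+\tfrac12(v-z)^\top S(z)(v-z)-\tfrac12\langle S(v),Y\rangle . \tag{10}
$$

Thus $Q_{z,Z}$ has degree at most two in $v$. By its definition, its coefficients are affine in $(z,Z)$. Nonnegativity of a quadratic polynomial is a linear matrix inequality of size $d+1$ in its coefficients. The condition $Z\succeq zz^\top$ is also one, by the Schur complement.

If $z$ is a strict equilibrium, (10) shows that $Z=zz^\top$ satisfies (6). Conversely, suppose (6) holds. Evaluating (10) at $v=z$ gives $\langle S(z),Y\rangle\le0$, so $Y=0$. Then $v=z$ minimizes $Q_{z,Z}$, which forces $\omega(z)=0$. ∎

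### A.6 Proof of Theorem 6

We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978). An instance asks for $x\in\{\pm1\}^n$ satisfying a list of equations $x_i+x_j+x_k+1=0$. Let $q(x)$ be the vector of their left sides together with all the terms $x_i^2-1$. The minimizing player controls $(x,t)$, and

$$
f(x,t;y)=\langle y,q(x)\rangle-\tfrac12(1-t)\|y\|^2+\tfrac13t^3-\tfrac1{100}t .
$$

At any critical point,

$$
\tfrac12\|y\|^2+t^2=\tfrac1{100},\qquad q(x)=(1-t)y .
$$

Hence $\|q(x)\|\le1.1\cdot\sqrt2/10<1/6$, and each $x_i$ is within $1/6$ of $\pm1$. After rounding, the left side of each clause equation is an integer of absolute value less than $2/3$. So the instance is satisfiable.

Conversely, let $x$ be a satisfying assignment, and take $t=1/10$ and $y=0$. This point is critical. It is also a local Nash equilibrium: the minimizing player's cost is $t^3/3-t/100$, and the maximizing player's payoff is a constant minus $\frac9{20}\|y\|^2$.

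The Jacobian $G$ of $q$ at $x$ is injective, because it contains the block $2\operatorname{diag}(x)$. We have $\nabla^2_{yy}f=-\frac9{10}I$, and its Schur complement in the Hessian is

$$
\operatorname{diag}\big(\tfrac{10}9G^\top G,\ \tfrac15\big)\succ0 .
$$

Thus the point is a strict local minimax point. In the order $(x,y,t)$,

$$
J=\begin{bmatrix}0&G^\top&0\\-G&\frac9{10}I&0\\0&0&\frac15\end{bmatrix}.
$$

Its symmetric part is positive semidefinite. An eigenvector whose eigenvalue has zero real part must therefore have zero $y$- and $t$-components. Injectivity of $G$ then forces its $x$-component to vanish. So all eigenvalues have positive real part, and the point is linearly stable for GDA.

All four types of point are critical points. Each therefore exists exactly when the instance is satisfiable.

Finally, add $\frac12\|q(x)\|^2$ to $f$. The stationarity equations in $t$ and $y$ are unchanged, so a critical point still implies satisfiability. At the point constructed above, the minimizing player's Hessian becomes $\operatorname{diag}(G^\top G,\frac15)\succ0$. This quartic game has a strict local Nash equilibrium exactly when the instance is satisfiable. ∎
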